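# Limit Laws of the Conditional Error Probability in NN-Pattern Discrimination under a General Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_n$ be the conditional error probability of the nearest neighbour rule, given $n$ iid two-class training samples in $R^d$, with distance ties broken by index. Put $\sigma_n^2=\operatorname{Var}L_n$ and $\xi_n=(L_n-EL_n)/\sigma_n$. Chen and Kong proved that $L_n$ tends in probability to the Cover–Hart limit if and only if $P(\theta=1\mid X=a)\in\{0,\frac12,1\}$ at every atom $a$ of $X$. We show that the same condition governs the limit laws of $\xi_n$, with no density or smoothness assumption. When $n\sigma_n\to\infty$, it is sufficient and necessary for the limit laws to be infinitely divisible. When $n\sigma_n/\log n\to\infty$, it is sufficient and necessary for asymptotic normality. For $d\ge2$ and the Euclidean or maximum norm, both growth conditions are sharp, and every infinitely divisible law with mean $0$ and variance at most $1$ occurs as a subsequential limit.

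## § 1 Introduction and Results

Consider independent copies $(\theta_1,X_1),(\theta_2,X_2),\dots$ of a pair $(\theta,X)$ with values in $\{0,1\}\times R^d$. The law $Q$ of $X$ is arbitrary, and may have atomic and singular parts. Write

$$\eta(x)=P(\theta=1\mid X=x),\qquad g(x)=1-2\eta(x).$$

Fix a norm $\|\cdot\|$ on $R^d$. Let $X_n'(x)$ be the point among $X_1,\dots,X_n$ nearest to $x$, the smallest index being taken in case of a tie, and let $\theta_n'(x)$ be its label. The error probability of the trained rule is

$$L_n=P\big(\theta_n'(X)\ne\theta\mid(\theta_j,X_j)_{j\le n}\big)=E\eta(X)+\int g\,\theta_n'\,dQ. \tag{1}$$

Put $R_n=EL_n$ and $\sigma_n^2=\operatorname{Var}L_n$. When $\sigma_n>0$, put $\xi_n=(L_n-R_n)/\sigma_n$.

By the work of Cover and Hart [2], Stone [3] and Devroye [4], $R_n\to R=2E[\eta(X)(1-\eta(X))]$. Wagner [5], Fritz [6] and Bai [7] obtained convergence theorems and exponential bounds for $L_n$ itself. For the Euclidean and maximum norms, Chen and Kong [1] showed that $L_n\to R$ in probability exactly when

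$$\eta(a)\in\{0,\tfrac12,1\}\quad\text{for every atom }a\text{ of }Q. \tag{2}$$

These results leave open how $L_n$ is distributed about its mean when (2) holds. Normal approximations for nearest neighbour statistics are given in [8]–[11]. They assume some regularity of $Q$, such as a density, a growth bound for balls, or absence of ties. They also need a variance at least as large as a power of the number of contributing observations. Under a general distribution neither is available, and we shall see that the normal law is then not the only possible limit. Our main result is as follows; in it, $n$ may run through any subsequence.

**Theorem 1.** *Let the distribution of $(\theta,X)$ and the norm be arbitrary.*

*1° Suppose that $n\sigma_n\to\infty$ and that $\xi_n$ converges in law. The limit is infinitely divisible if and only if (2) holds.*

*2° Suppose that $n\sigma_n/\log n\to\infty$. Then $\xi_n\to N(0,1)$ in law if and only if (2) holds.*

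The growth condition in 1° says only that the fluctuation of $L_n$ is large compared with the average mass of one Voronoi cell. Under that condition, normality is decided by a single number.

**Corollary 1.** *Assume (2) and $n\sigma_n\to\infty$. Then $\xi_n\to N(0,1)$ in law if and only if $|Ee^{i\xi_n}|\to e^{-1/2}$. It is also sufficient that $E\xi_n^4\to3$.*

Part 2° has a finite sample form. Throughout, $c$ and $C$ denote positive constants depending only on $d$, and $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Assume (2) and $\sigma_n>0$, and put $\Delta_n=n\sigma_n/\log\big(2+1/(n\sigma_n^2)\big)$. Then*

$$\sup_x|P(\xi_n\le x)-\Phi(x)|\le C/\Delta_n. \tag{3}$$

*For $0\le x\le c\Delta_n$, with implied constants depending only on $d$,*

$$\frac{P(\pm\xi_n\ge x)}{1-\Phi(x)}=e^{O(x^3/\Delta_n)}\Big(1+O\Big(\frac{1+x}{\Delta_n}\Big)\Big). \tag{4}$$

The limit $R$ exceeds the Bayes error exactly when $P(\eta(X)\notin\{0,\frac12,1\})>0$. In this case the growth conditions hold automatically.

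**Corollary 2.** *If $R$ exceeds the Bayes error, then (2) is sufficient and necessary for $\xi_n\to N(0,1)$ in law. Under (2), the left side of (3) is then $O(n^{-1/2})$.*

The last theorem shows that Theorem 1 is best possible in the plane and above.

**Theorem 3.** *Let $d\ge2$, with the Euclidean or maximum norm. There is one distribution, satisfying (2), with the following properties.*

*1° Every infinitely divisible law with mean $0$ and variance at most $1$ is the limit of $\xi_n$ along a subsequence on which $n\sigma_n\to\infty$.*

*2° For every rational $\nu>0$ there is a subsequence on which $n\sigma_n/\log n\to\sqrt\nu/2$ and $\xi_n$ tends to the standardized Poisson law with parameter $\nu$.*

*3° There are subsequences on which $n\sigma_n$ has an arbitrarily large finite limit and $\xi_n$ tends to a law which is not infinitely divisible.*

Every limit law of $\xi_n$ has mean $0$ and variance at most $1$. Hence, in the setting of Theorem 3, the class of limit laws under (2) and $n\sigma_n\to\infty$ is determined exactly. In 2° we have $\Delta_n\to\sqrt\nu/2$, and for $\nu\ge1$ the limit has an atom of order $\nu^{-1/2}$. So the order of (3) is attained as well.

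Several ideas in the proofs are borrowed. The cone argument in Lemma 2 is that of Fritz [6] and Stone [3]. The induction in Lemma 3 is modelled on Dobrushin's induction for polymer systems [12]; a related hypothesis was used for concentration of decision trees in [13]. Lemma 5 applies the sphere separators of [14], in the simple form of [15], to the Hoeffding decomposition. Lemma 7 is a version of the quantitative Marcinkiewicz theorem of [16], [17]. The fourth moment criterion for infinitely divisible laws is in [18], and Theorem 3 follows the pattern of Doeblin's universal laws [19].

## § 2 Proof of the Theorems

We begin with a finite model. A *population* is a family $(x_v,y_v,g_v)\in R^d\times\{0,1\}\times[-1,1]$, indexed by $V=\{1,\dots,M\}$, such that

$$x_u=x_v\ \text{ and }\ g_u\ne0\quad\Longrightarrow\quad y_u=y_v. \tag{5}$$

We always assume $p=n/M\le1/20$. The *list* of $u$ arranges $V$ by increasing distance from $x_u$. Ties at a positive distance are ordered by index. The indices at distance zero are ordered cyclically, beginning with $u$. Let $j(u,v)$ be the position of $v$ in the list of $u$. For $o\in R^d$ put

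$$j^*(u,o)=1+\#\{v:\|x_v-x_u\|<\|o-x_u\|\}.$$

Let $\omega=(\omega_v)_{v\in V}$ be independent Bernoulli$(p)$ variables, and call $v$ *selected* if $\omega_v=1$. Put $f_u=g_uy_v$, where $v$ is the first selected index in the list of $u$, and $f_u=0$ if there is none. By (5), the cyclic order gives the same $f_u$ as tie-breaking by index. Finally put

$$F=p\sum_uf_u,\qquad N=\sum_v\omega_v,$$

so that $|F|\le n$. The bounds in Lemmas 2–6 hold for every population.

**Lemma 1.** *Assume (2) and fix $n$. There are populations, with $M\to\infty$, for which the conditional law of $F$ given $N=n$ converges weakly to the law of $n(L_n-E\eta(X))$.*

**Proof.** Take $(x_v,y_v,g_v)=(X_v,\theta_v,g(X_v))$. Almost surely two observations coincide only at an atom, so (2) gives (5). Given $N=n$, the selected set $S$ is a uniform $n$-subset of $V$.

For fixed $S$ let $\ell(S)=n\int g\,\theta_S'\,dQ$, where $\theta_S'$ is the rule trained on $S$. By (1), $\ell(S)$ has the required law. Given the observations in $S$, the $f_u$ with $u\notin S$ are iid with mean $\ell(S)/n$. Hence

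$$E|F(1_S)-\ell(S)|\le n(M^{-1/2}+2n/M).$$

Disjoint sets $S$ give independent values of $\ell(S)$. So, for a bounded Lipschitz function $\varphi$, the average of $\varphi(\ell(S))$ over $S$ has variance $O(n^2/M)$. It follows that the average of $\varphi(F(1_S))$ converges in probability to $E\varphi(\ell(S))$. Pass to a subsequence on which this holds almost surely for a countable convergence-determining family of functions $\varphi$. ∎

**Lemma 2.** *Let $\gamma=6^d$. For $o\in R^d$, $v\in V$ and $j\ge1$,*

$$\#\{u:x_u\ne o,\ j^*(u,o)\le j\}\le\gamma j,\qquad\#\{u:j(u,v)\le j\}\le(\gamma+1)j.$$

*Consequently, for $b>0$,*

$$\sum_{u:\,x_u\ne o}pe^{-bpj^*(u,o)}\le\frac\gamma b,\qquad\sum_upe^{-bpj(u,v)}\le\frac{\gamma+1}b. \tag{6}$$

**Proof.** By comparing volumes, the unit sphere can be covered by $\gamma$ sets of diameter less than $1$. Each generates a cone with vertex $o$. If $e,e'$ lie in one of these sets and $0<t'\le t$, then $\|te-t'e'\|\le t-t'+t'\|e-e'\|<t$.

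Among the indices counted in the first inequality and located in a given cone, take $u$ farthest from $o$. All of them are strictly closer to $x_u$ than $o$ is, so there are fewer than $j$ of them. This gives the first inequality.

If $x_u\ne x_v$, then $j(u,v)\ge j^*(u,x_v)$. For the indices $u$ with $x_u=x_v$, the positions $j(u,v)$ are distinct. This gives the second inequality. For (6), note that the $k$-th smallest position is at least $k/\gamma$ in the first case and $k/(\gamma+1)$ in the second. ∎

A *scan* is specified by a list of distinct elements of $V$. It reads the coordinates of $\omega$ in that order, and stops at the first $1$ or at the end of the list.

**Lemma 3.** *Let $I$ be a finite family of scans, and let $j(i,v)$ be the position of $v$ in the list of $i$, or $\infty$ if $v$ is absent. Let $\varphi_i(\omega)$ be a complex function determined by the values read by scan $i$, with $|\varphi_i|\le\varepsilon_i\le1/4$. If*

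$$\sum_i\varepsilon_ie^{-pj(i,v)/2}\le1/96\quad\text{for every }v,$$

*then $E\prod_i(1+\varphi_i)\ne0$.*

**Proof.** A partial assignment $\tau$ is a $0$–$1$ function on a subset of $V$. Let $\omega^\tau$ be $\omega$ overwritten by $\tau$. Put $|\tau|_v=1$, $p$ or $0$ according as $\tau_v$ is $1$, $0$ or undefined, and put $|\tau|=\sum_v|\tau|_v$. Then $P(\omega^\tau_v\ne\omega_v)\le|\tau|_v$. If fresh coordinates are read, stopping no later than the first $1$, the record $\tau$ of values read satisfies

$$Ee^{|\tau|/4}\le e^{1/4}\sum_{k\ge0}p(1-p)^ke^{pk/4}\le2. \tag{7}$$

Define $\rho_i(\tau)=24\varepsilon_i\sum_v|\tau|_ve^{-pj(i,v)/2}$. The hypothesis gives $\sum_i\rho_i(\tau)\le|\tau|/4$. For $J\subset I$ and partial assignments $\alpha=(\alpha_i)$, put

$$Z_J(\alpha)=E\prod_{i\in J}\big(1+\varphi_i(\omega^{\alpha_i})\big),$$

and write $Z_J$ when all the $\alpha_i$ are empty. We prove by induction on the size of $J$ that

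$$|Z_J|\ge\tfrac12|Z_{J-i}|\quad(i\in J),\qquad|Z_J(\alpha)|\le|Z_J|\exp\sum_{i\in J}\rho_i(\alpha_i). \tag{8}$$

Since $Z_\emptyset=1$, this implies the lemma.

Fix $i\in J$, and let $\tau$ be the record of any adaptive reading of $\omega$. Given $\tau$, the unread coordinates keep their law. Conditioning on $\tau$ therefore replaces each $\alpha_l$ by its extension with the values of $\tau$ outside the domain of $\alpha_l$. This increases $\rho_l$ by at most $\rho_l(\tau)$. By (8) for $J-i$, every function $\psi$ of $\tau$ satisfies

$$\Big|E\Big[\psi\prod_{l\in J-i}(1+\varphi_l(\omega^{\alpha_l}))\Big]\Big|\le E\big[|\psi|e^{|\tau|/4}\big]\,|Z_{J-i}|\exp\sum_{l\in J-i}\rho_l(\alpha_l). \tag{9}$$

Take $\psi=\varphi_i$ and all $\alpha_l$ empty. By (7), $|Z_J-Z_{J-i}|\le2\varepsilon_i|Z_{J-i}|$, which proves the first part of (8).

For the second part we use a further induction, on the number of nonempty $\alpha_i$. Suppose that $\alpha_i$ is nonempty, and put $\psi=\varphi_i(\omega^{\alpha_i})-\varphi_i(\omega)$. Run scan $i$ on $\omega$ and then on $\omega^{\alpha_i}$. In the second run, consult $\omega$ only outside the domain of $\alpha_i$. Let $\tau$ be the combined record.

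We have $\psi=0$ unless the first run reaches some $v$ with $\omega_v\ne\omega_v^{\alpha_i}$. Fix $v$, and let $j=j(i,v)$. Applying (7) to the rest of the first run and to the second run, the expectation of $e^{|\tau|/4}$ on this event is at most

$$\big((1-p)e^{p/4}\big)^{j-1}\cdot|\alpha_i|_v\,e^{1/4}\cdot4\le6|\alpha_i|_ve^{-pj/2}.$$

Since $|\psi|\le2\varepsilon_i$, we get $E[|\psi|e^{|\tau|/4}]\le\rho_i(\alpha_i)/2$. Now compare $Z_J(\alpha)$ with the same quantity with $\alpha_i$ made empty. By (9), the first part of (8) and the inner induction,

$$|Z_J(\alpha)|\le\big(1+\rho_i(\alpha_i)\big)|Z_J|\exp\sum_{l\in J-i}\rho_l(\alpha_l).$$

This proves (8). ∎

**Lemma 4.** *There is $r\in(0,1)$, depending only on $d$, such that*

$$Ee^{zF+w(N-n)}=e^{nh(z,w)}\qquad(|z|,|w|\le2r).$$

*Here $h$ is holomorphic, $h(0,0)=0$, its derivatives of order at most $3$ are bounded by $C$, and $|h_{ww}-1|\le1/10$. On $|z|\le c$ there is a holomorphic function $w_*$ with $h_w(z,w_*(z))=0$ and $|w_*(z)|\le C|z|$. For $n\ge n_0(d)$ and $|z|\le c$,*

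$$E[e^{zF}\mid N=n]=\exp\big(nh(z,w_*(z))+\chi(z)\big), \tag{10}$$

*where $\chi$ is holomorphic, $\chi(0)=0$ and $|\chi|\le1$.*

**Proof.** Write $A(z,w)=Ee^{zF+w(N-n)}$. Apply Lemma 3 to the functions $e^{zpf_u}-1$, with the lists of the indices $u$, and $e^{w\omega_v}-1$, with one-element lists. By (6), the sum in Lemma 3 is at most $4(\gamma+1)|z|+2|w|$ for small $z,w$. So $A$ has no zero in a bidisc whose radius depends only on $d$.

There $h=n^{-1}\log A$ is holomorphic and $\operatorname{Re}h\le|z|+|w|+e^{|w|}-1$. The Borel–Carathéodory inequality on complex lines through the origin bounds $|h|$ in a smaller bidisc, and Cauchy's estimates bound the derivatives. Since $h_{ww}(0,0)=1-p$, we can choose $r$ as stated.

As $h_w(0,0)=0$, we have $|h_w(z,0)|\le C|z|$. For small $z$, the map $w\mapsto w-h_w(z,w)$ sends the disc $|w|\le r$ into itself and has Lipschitz constant at most $1/10$. Its fixed point is $w_*(z)$. We now use

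$$2\pi E[e^{zF};N=n]=\int_{-\pi}^{\pi}A(z,w_*+it)\,dt. \tag{11}$$

First let $r\le|t|\le\pi$, and put $b=(1+\cos r)/2\in(\frac12,1)$. Then $|1-p+pe^{it}|\le1-p+pb$. Write $zF+w_*N=\sum_iH_i$, the terms being the $zpf_u$ and the $w_*\omega_v$. A product of $k$ terms is determined by $k$ scans, which read at most $k$ ones. Integrating out the unread coordinates gives

$$|E[H_{i_1}\cdots H_{i_k}e^{itN}]|\le b^{-k}E[|H_{i_1}\cdots H_{i_k}|\,b^N].$$

Sum the exponential series and use $\sum|H_i|\le|z|n+|w_*|N$. For $|z|\le c$ we obtain

$$|A(z,w_*+it)|\le\exp\big(n(2|z|+|w_*|+be^{2|w_*|}-1)\big)\le e^{-n(1-b)/2}.$$

After decreasing $c$, we also have $|h(z,w_*)|\le(1-b)/4$.

For $|t|\le r$, Taylor's formula gives $h(z,w_*+it)-h(z,w_*)=-\frac12t^2(1+\delta(t))$ with $|\delta(t)|\le1/10$. Also

$$\int_{-\infty}^{\infty}e^{-nt^2/2}(e^{nt^2/20}-1)\,dt=(0.9^{-1/2}-1)\sqrt{2\pi/n}.$$

Hence for $n\ge n_0(d)$ the integral in (11) equals $e^{nh(z,w_*)}\sqrt{2\pi/n}$ times a holomorphic factor lying within $1/4$ of $1$. Dividing by the value at $z=0$ gives (10). ∎

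We next remove the linear dependence of $F$ on the sample size. Put

$$\beta=\frac{\operatorname{Cov}(F,N)}{\operatorname{Var}N},\qquad G=F-\beta(N-n),\qquad s^2=\operatorname{Var}G.$$

By Lemma 4, $|\beta|\le C$ and $s^2\le\operatorname{Var}F\le Cn$. Any function $H$ of $\omega$ has an orthogonal (Hoeffding) decomposition $H=\sum_{S\subset V}H_S$, in which $H_S$ is a multiple of $\prod_{v\in S}(\omega_v-p)$. Note that $G_S=F_S$ for $|S|\ge2$.

The next lemma is the source of infinite divisibility. Its error is small relative to $s^2$, however small $s^2$ is relative to $n$.

**Lemma 5.** *For $0<\delta\le1/4$ there are independent centred variables $Y_k$ such that*

$$\max_k\operatorname{Var}Y_k\le C\delta^{-2d-1},\qquad E\Big(G-EG-\sum_kY_k\Big)^2\le C\delta s^2.$$

**Proof.** Call $EG_S^2$ the *weight* of a nonempty set $S$. The weights sum to $s^2$. We shall partition $V$ into blocks, and let $Y_k$ be the sum of the $G_S$ over the nonempty subsets $S$ of the $k$-th block. These variables are independent. The mean square error is the total weight of the sets contained in no block. Geometric statements about $S$ refer to the points $x_v$, $v\in S$, and $B(x,t)$ denotes a closed ball.

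*Step 1.* Let $O\subset R^d$ be finite. Let $\mathcal S$ be a family of nonempty sets such that

$$\max_{v\in S}\|x_v-x_u\|\ge\min_{o\in O}\|o-x_u\|\quad\text{for all }S\in\mathcal S,\ u\in V. \tag{12}$$

We claim that

$$\sum_{S\in\mathcal S}EF_S^2\le C|O|^2. \tag{13}$$

Let $\Pi$ be the orthogonal projection on the components in $\mathcal S$. Suppose that $x_u\notin O$, and let $o\in O$ be nearest to $x_u$. No set in $\mathcal S$ is contained in the first $j^*(u,o)-1$ entries of the list of $u$. But these entries determine $f_u$ unless none of them is selected. Hence

$$\|\Pi f_u\|_2\le(1-p)^{(j^*(u,o)-1)/2}\le2e^{-pj^*(u,o)/2}.$$

Suppose instead that $x_u=o\in O$, and that $k$ indices are located at $o$. By (5), $f_u=g_uy_u$ unless none of them is selected. These $k$ indices therefore contribute at most $pke^{-pk/2}\le1$ to $\sum_up\|\Pi f_u\|_2$. Now (6) gives $\|\Pi F\|_2\le C|O|$, which is (13).

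*Step 2.* We draw two consequences.

(a) For any point $a$, the sets of size at least $2$ that contain an index located at $a$ have total weight at most $C$. Every singleton also has weight at most $C$. Both statements follow from (13) with $O=\{a\}$, the second because $|\beta|\le C$.

(b) For any $a\in R^d$ and $\varrho>0$, the sets that meet $B(a,2\varrho)$ and have diameter greater than $\delta\varrho$ have total weight at most $C\delta^{-2d}$.

To prove (b), let $O$ be a $\delta\varrho/4$-net of $B(a,3\varrho)$ with $|O|\le C\delta^{-d}$. For such a set $S$ and any $u$, the left side $T$ of (12) exceeds $\delta\varrho/2$. Take a point of $S$ in $B(a,2\varrho)$ and move it a distance $\delta\varrho/4$ towards $x_u$, stopping if it arrives at $x_u$. The new point lies in $B(a,3\varrho)$ and within $T-\delta\varrho/4$ of $x_u$. So some $o\in O$ lies within $T$ of $x_u$, and (13) applies.

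*Step 3.* Put $m=\delta^{-2d-1}$. Let $U$ be the set of indices not yet assigned to a block; initially $U=V$. If the subsets of $U$ have total weight less than $m$, make $U$ the last block. Otherwise choose a ball $B(a,\varrho)$ of least radius $\varrho\ge0$ such that the subsets of $U$ inside it have total weight at least $m$.

If $\varrho=0$, make each index of $U$ located at $a$ a block by itself. By (a), the subsets of $U$ that are split have total weight at most $C\le C\delta m$.

If $\varrho>0$, consider the subsets of $U$ that meet $B(a,2\varrho)$ and have diameter at most $\delta\varrho$. Each lies in one of $C$ fixed balls of radius $\varrho/2$. By the minimality of $\varrho$, their total weight is at most $Cm$. If $t$ is uniform on $[\varrho,2\varrho]$, each of them is split by $B(a,t)$ with probability at most $\delta$. Together with (b), this gives a value of $t$ for which the subsets of $U$ that are split have total weight at most

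$$C\delta m+C\delta^{-2d}\le C\delta m.$$

Make the indices of $U$ in $B(a,t)$ a block. Its subsets have total weight at most $Cm+C\delta^{-2d}\le Cm$.

In either case the total weight of the subsets of $U$ falls by at least $m$. So there are at most $s^2/m$ such steps, and the total weight split is at most $C\delta s^2$. ∎

**Lemma 6.** *Let $n\ge n_0$. The conditional mean and variance of $F$ given $N=n$ differ from $EG$ and $s^2$ by at most $C$. For real $t$ with $|t|\le c$,*

$$E[e^{itF}\mid N=n]=e^{\zeta}\,Ee^{itG},\qquad|\zeta|\le C|t|+\frac{C(|t|+st^2)^2}{|Ee^{itG}|^2}.$$

**Proof.** At the origin, $w_*'=-h_{zw}/h_{ww}=-\beta$. So the first two derivatives of $nh(z,w_*(z))$ at $0$ are $nh_z=EG$ and $n(h_{zz}-h_{zw}^2/h_{ww})=s^2$. The first assertion follows from (10) and Cauchy's estimates for $\chi$.

Let $D_vH$ be the value of $H$ at $\omega_v=1$ minus its value at $\omega_v=0$, and put $\bar p=p(1-p)$. The Hoeffding decomposition gives

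$$\operatorname{Cov}(H,N)=\bar p\sum_vED_vH,\qquad\sum_S|S|\,EH_S^2=\bar p\sum_vE(D_vH)^2,$$

$$\sum_S|S|(|S|-1)EH_S^2=\bar p^{\,2}\sum_{v\ne v'}E(D_vD_{v'}H)^2.$$

The difference $D_vD_{v'}f_u$ vanishes if some other selected index precedes the later of $v,v'$ in the list of $u$. Therefore

$$\|D_vD_{v'}F\|_2\le C\sum_up\,e^{-pj(u,v)/4}e^{-pj(u,v')/4}.$$

By (6), both $\|D_vD_{v'}F\|_2$ and $\sum_vp\|D_vD_{v'}F\|_2$ are at most $C$. This has two consequences. First, $\sum_S|S|(|S|-1)EG_S^2\le Cn$, so the Cauchy–Schwarz inequality gives

$$\bar p\sum_vE(D_vG)^2=s^2+\sum_{S\ne\emptyset}(|S|-1)EG_S^2\le Cs\sqrt n.$$

Second, the variable $T=\bar p\sum_vD_vG$ has mean $\operatorname{Cov}(G,N)=0$, and

$$ET^2\le\bar p\sum_{v'}E(D_{v'}T)^2\le Cn.$$

Since $|D_ve^{itG}-it\,e^{itG}D_vG|\le\frac12t^2(D_vG)^2$, we conclude that

$$|E[e^{itG}(N-n)]|\le|t|\,E|T|+Ct^2s\sqrt n\le C\sqrt n\,(|t|+st^2). \tag{14}$$

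Put $z=it$ and $w_0=-i\beta t$. Then $Ee^{itG}=e^{nh(z,w_0)}$, and the expectation on the left of (14) equals $nh_w(z,w_0)Ee^{itG}$. From $|h_{ww}-1|\le1/10$ and $h_w(z,w_*)=0$ we get

$$|h(z,w_0)-h(z,w_*)|\le0.55\,|w_0-w_*|^2\le|h_w(z,w_0)|^2.$$

Combining this with (10), (14) and $|\chi(z)|\le C|z|$ finishes the proof. ∎

**Lemma 7.** *Let $Y$ be a bounded random variable with variance $\sigma^2>0$. Suppose that $K(z)=\log Ee^{zY}$ is holomorphic on $|z|\le b$, with $|K''|\le B$ there. Then the cumulants of $Y/\sigma$ satisfy*

$$|\kappa_j|\le(j-2)!\,\Delta^{2-j}\quad(j\ge3),\qquad\Delta=\frac{c_0b\sigma}{\log(2B/\sigma^2)}, \tag{15}$$

*where $c_0>0$ is an absolute constant.*

**Proof.** By centring and scaling, assume $EY=0$ and $b=2$. Then $|K'|\le2B$ and $\sigma^2\le B$. The harmonic function $u(x,y)=\operatorname{Re}K(x+iy)$ satisfies $u(x,y)\le u(x,0)$. For $0<t\le1/2$, consider on the rectangle $|x|\le1$, $0\le y\le t$ the harmonic function

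$$u(x,y)-u(x,2t-y)+4Bt\cos\frac{\pi y}{2t}\cdot\frac{\cosh(\pi x/2t)}{\cosh(\pi/2t)}.$$

It is nonnegative on $y=0$ and zero on $y=t$. It is nonnegative on the vertical sides, because $\cos(\pi y/2t)\ge1-y/t$. Hence it is nonnegative throughout, and its $y$-derivative at $y=t$ is at most $0$. For $|x|\le1/2$ this gives

$$\operatorname{Im}K'(x+it)=-u_y(x,t)\ge-2\pi Be^{-\pi/(4t)}.$$

The right side is at least $-\sigma^2t$ for $t\le\varrho=c_1/\log(2B/\sigma^2)$, if $c_1$ is a small absolute constant. Thus $P(z)=K'(z)+\sigma^2z=\sum_{k\ge1}a_kz^k$ has real coefficients and nonnegative imaginary part on the upper half of $|z|\le\varrho$. Since

$$a_k\varrho^k=\frac2\pi\int_0^\pi\operatorname{Im}P(\varrho e^{i\phi})\sin k\phi\,d\phi\quad\text{and}\quad|\sin k\phi|\le k\sin\phi,$$

we have $|a_k|\le ka_1\varrho^{1-k}$, where $a_1=2\sigma^2$. Therefore $|\kappa_j|\le2(j-1)^2(j-2)!\,(\varrho\sigma)^{2-j}$. Finally, $2(j-1)^2\le8^{j-2}$ for $j\ge3$. ∎

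**Lemma 8.** *If (2) fails, then $\liminf\sigma_n>0$. For every distribution,*

$$\liminf_{n\to\infty}n\sigma_n^2\ge\Big(\int|g|\sqrt{\eta(1-\eta)}\,dQ\Big)^2.$$

**Proof.** Let $V_{nj}$ be the set of points whose nearest neighbour has index $j$. Conditioning on $X_1,\dots,X_n$ in (1) gives

$$\sigma_n^2\ge E\sum_{j\le n}\eta(X_j)(1-\eta(X_j))\Big(\int_{V_{nj}}g\,dQ\Big)^2. \tag{16}$$

Let $a$ be an atom violating (2), and let $j$ be the first index with $X_j=a$. Almost surely the sample is dense in the support of $Q$. So, as in [1], the intersection of $V_{nj}$ with the support decreases to $\{a\}$. By Fatou's lemma,

$$\liminf\sigma_n^2\ge\eta(a)(1-\eta(a))g(a)^2Q(\{a\})^2>0.$$

Next put $\varphi=\sqrt{\eta(1-\eta)}\operatorname{sgn}g$ and $X_n'=X_n'(X)$. By (16) and the Cauchy–Schwarz inequality, $n\sigma_n^2\ge(E[\varphi(X_n')g(X)])^2$. It remains to show that $E|\varphi(X_n')-\varphi(X)|\to0$, for which we recall Stone's argument [3].

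Let $\psi\ge0$ be Borel. In $E[\psi(X_n');X_n'\ne X]$, split according to the index $j$ of the nearest neighbour and exchange $X$ with $X_j$. The first inequality of Lemma 2, for positions at most $2$, then gives $E\psi(X_n')\le(2\gamma+1)E\psi(X)$. So we may approximate $\varphi$ in $L^1(Q)$ by bounded continuous functions. For these the assertion follows from $X_n'\to X$ a.s. ∎

We can now prove the results of § 1.

**Proof of Theorem 2.** By (10) and Cauchy's estimates, the $j$-th conditional cumulant of $F$ given $N=n$ is at most $n\,j!\,C^j$ in modulus. For $n<n_0$ the same holds because $|F|\le n_0$. By Lemma 1 and boundedness, the bound passes to the cumulants of $nL_n$ of order $j\ge2$. Hence Lemma 7 applies to $Y=nL_n$ with $b=c$ and $B=Cn$, and $\xi_n$ satisfies the cumulant inequality in (15) with $\Delta=c\Delta_n$.

We use the theorems of Rudzkis, Saulis and Statulevičius, as given in [20, Theorems 2.1 and 2.4]. A standardized variable $\xi$ satisfying that inequality has Kolmogorov distance $O(1/\Delta)$ from $N(0,1)$. Moreover, for $x$ between $0$ and an absolute constant times $\Delta$,

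$$P(\xi\ge x)=(1-\Phi(x))\,e^{O(x^3/\Delta)}\big(1+O((1+x)/\Delta)\big),$$

with absolute implied constants. Applying this to $\pm\xi_n$ gives (3) and (4). ∎

We need the following classical facts [19]. A limit of sums of independent centred variables whose largest variance tends to $0$ is infinitely divisible. An infinitely divisible law has a characteristic function without zeros, and it is degenerate if its support is bounded. The infinitely divisible laws with mean $0$ and variance at most $1$ are exactly those with characteristic function

$$\exp\int\frac{e^{itx}-1-itx}{x^2}\,\Lambda(dx), \tag{17}$$

where $\Lambda$ is a measure of total mass at most $1$. That mass is the variance.

**Proof of Theorem 1.** Suppose that (2) fails. By Lemma 8, the $\xi_n$ are uniformly bounded for large $n$. Every limit law then has bounded support and variance $1$, so it is not infinitely divisible, and in particular not normal. This proves necessity in both parts.

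Now assume (2). If $n\sigma_n\ge1$, then $\Delta_n\ge n\sigma_n/\log(2+n)$. So sufficiency in 2° follows from (3).

For 1°, use Lemma 1 to choose a population for each $n$. Choose it so that the conditional law of $F$ and the law of $n(L_n-E\eta(X))$ have means and variances within $1$ of each other, and characteristic functions within $1/n$ on $[-1,1]$. By Lemma 6,

$$s^2=n^2\sigma_n^2+O(1)\to\infty,\qquad EG=n(R_n-E\eta(X))+O(1).$$

Apply Lemma 5 with $\delta=s^{-1/(2d+1)}$. Up to an error tending to $0$ in $L^2$, the variable $(G-EG)/s$ is a sum of independent centred terms, each of variance at most $C/s$. Along a further subsequence it therefore converges to an infinitely divisible law, with characteristic function $\psi$, say.

Fix a real number $t$. Since $\psi(t)\ne0$, the quantity $\zeta$ of Lemma 6 at the point $t/s$ tends to $0$. Consequently

$$Ee^{itn(L_n-R_n)/s}=Ee^{it(G-EG)/s}+o(1)\to\psi(t).$$

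As $n\sigma_n/s\to1$, the limit law of $\xi_n$ has characteristic function $\psi$. Theorem 1 is proved. ∎

**Proof of the corollaries.** The sequence $\xi_n$ is tight. Under the hypotheses of Corollary 1, each limit law has a characteristic function $\psi$ of the form (17), and

$$-\log|\psi(1)|=\int\frac{1-\cos x}{x^2}\,\Lambda(dx).$$

The right side equals $1/2$ exactly when $\Lambda$ is the unit mass at $0$. This proves the first assertion. If $E\xi_n^4\to3$, each limit has variance $1$ and fourth moment at most $3$. That moment equals $3+\int x^2\Lambda(dx)$, so again $\Lambda$ is the unit mass at $0$.

Under the hypothesis of Corollary 2, Lemma 8 gives $\liminf n\sigma_n^2>0$, and hence $\liminf\Delta_n/\sqrt n>0$. Apply Theorems 1 and 2. ∎

**Proof of Theorem 3.** We work in a coordinate plane.

*A unit.* Let $|b|\le\frac12$, $q,q'>0$ and $0<\varepsilon<1$. A unit consists of two anchors and a core. The anchors are atoms of mass $q'$, one at $(0,10)$ with label $1$ and one at $(0,-10)$ with label $0$.

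The core has mass $q$ and is distributed as $(U,\varepsilon S)$. Here $S=\pm1$ is a fair sign independent of $U$. The variable $U$ is uniform on $[0,1]$ with probability $\frac12-b$, and uniform on $[2,3]$ with probability $\frac12+b$. The label is $1\{S=1\}$ if $U\le1$, and $1\{S=-1\}$ if $U\ge2$.

Different units are translated by different positive multiples of $(100,0)$. Suppose that both anchors of a unit occur in the sample. If the sample misses the core, the core is classified by the sign of $S$, and the unit contributes $q(\frac12+b)$ to $L_n$.

If the sample meets the core, every core point has its nearest neighbour in the core. Keep the sampled values of $(U,S)$ fixed and let $\varepsilon\to0$. For almost every $u$, the two points $(u,\pm\varepsilon)$ eventually have the same nearest neighbour. Their labels are opposite, so the contribution tends to $q/2$. In this limit, therefore, missing the core changes $L_n$ by $qb$.

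*The stages.* A task of type A is a finite list of rational pairs $(b_i,\nu_i)$ with $0<|b_i|\le\frac12$ and $\nu_i>0$. A task of type B is a positive integer $K$. Enumerate the tasks so that each appears infinitely often.

Stage $l$ consists of finitely many units of total mass $m_l$, and performs the $l$-th task at a sample size $n_l$. Take $m_1=1/4$ and $m_{l+1}=\frac12\min(m_l,n_l^{-2})$. The remaining mass, which is at least $1/2$, is placed at $(-100,0)$ with label $0$. All labels are deterministic, so (2) holds.

At the sample size $n=n_l$, the later stages contribute at most $n^{-2}$ to $L_n$. In the earlier stages the two classes have disjoint compact supports. So these stages and the extra atom are classified without error, outside an event whose probability is exponentially small in $n$, with constants fixed by the earlier stages. Both contributions are $o(1/n)$ in $L^2$ as $n_l$ is taken large, whatever the later choices are.

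*Type A.* For large $\lambda$, use $\lfloor\nu_ie^\lambda\rfloor$ units with parameter $b_i$, and let $K$ be the total number of units. Put

$$q=\frac{m_l}{5K},\qquad q'=2q,\qquad n=\lceil\lambda/q\rceil.$$

As $\lambda\to\infty$ we have $nq=\lambda+o(1)$, $nq^2\to0$ and $\log n\sim\lambda$. Any $k$ given cores are all missed with probability $(1-kq)^n\sim e^{-k\lambda}$. By factorial moments, the numbers $N_i$ of missed cores of the different kinds converge, with all moments, to independent Poisson variables with means $\nu_i$.

In the same way, the number of missed anchors tends to $0$ in $L^2$. Each missed anchor alters the above accounting by at most $5q$. Choosing $\varepsilon$ small after $\lambda$, we obtain

$$L_n/q=K/2+\sum_ib_iN_i+o(1)\quad\text{in }L^2.$$

So $\xi_n$ approaches the standardized law of the corresponding combination of Poisson variables, and $n\sigma_n/\log n$ approaches $(\sum_i\nu_ib_i^2)^{1/2}$.

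*Type B.* Use $K$ units with $b=\frac12$, $q=1/n$ and $q'=(m_l/K-q)/2$. As $n\to\infty$, a missed anchor is exponentially unlikely, and the number $N_0$ of missed cores tends to the binomial law with parameters $K$ and $1/e$. Choosing $\varepsilon$ small after $n$ gives $nL_n=(K+N_0)/2+o(1)$ in $L^2$. So $\xi_n$ approaches a standardized binomial law, which is not infinitely divisible, and $n\sigma_n$ approaches $\sqrt{K(e-1)}/(2e)$.

At stage $l$, choose the parameters so that $n_l>n_{l-1}$ and these approximations hold to within $1/l$, in the Lévy metric for the laws. Tasks of type B give 3°. The tasks consisting of one pair $(\frac12,\nu)$ give 2°.

For 1°, note that the integrand in (17) is continuous and vanishes at infinity. Every measure $\Lambda$ of mass at most $1$ is a vague limit of finitely supported probability measures with no atom at $0$. Such measures correspond to standardized finite combinations of independent Poisson variables. Hence the laws produced by tasks of type A are dense in the class (17). Each task recurs infinitely often, so a diagonal choice gives the required subsequence with $n\sigma_n\to\infty$. Theorem 3 is proved. ∎
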